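# HOW MUCH DO RANDOM FEATURES REMEMBER? SHARP RATES FOR DECODING KERNEL MEAN EMBEDDINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

KERL represents the goals that follow a state-action pair by the mean of $m$ random Fourier features. Its analysis approximates the policy evaluation metrics at rate $m^{-1/2}$, and its proof of reconstruction gives rate $m^{-1/4}$. We show that the same embedding determines both objects more accurately. For every kernel covered by that analysis, a stable linear read-out improves on $m^{-1/2}$ by a power of $m$, and the existing reconstruction converges at rate $m^{-1/2}$ up to logarithms. We then find the best rates achievable by any decoder for the Gaussian, Cauchy, Laplace and Matérn kernels. For the Laplace kernel, the optimal evaluation error is $m^{-3/4}$ up to logarithms in every dimension $d\ge2$. For every kernel with a spectral density, the embedding determines each distribution to Wasserstein accuracy $m^{-1/d}$, an order that no continuous embedding of the same size improves.

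| Kernel | Evaluation metrics | Reconstruction in MMD |
|---|---|---|
| Laplace, $d\ge2$ | $\tilde\Theta(m^{-3/4})$ | $\tilde\Theta(m^{-1/2})$ |
| Matérn, $\alpha\le d$ | $\tilde\Theta(m^{-1/2-\alpha/(2d)})$ | $\tilde\Theta(m^{-1/2})$ |
| Matérn, $\alpha>d$ | $\Theta(m^{-\alpha/d})$ | $\Theta(m^{-\alpha/(2d)})$ |
| Cauchy | $\exp(-\Theta(m^{1/d}))$ | $\exp(-\Theta(m^{1/d}))$ |
| Gaussian | $\exp(-\Theta(m^{1/d}\log m))$ | $\exp\big(-(\frac1{2d}+o(1))(d!M)^{1/d}\log M\big)$ |

Table 1: **Optimal worst-case errors from $m$ random frequencies.** Here $d$ is the dimension of the goal space, $M\in\{m,2m\}$ that of the embedding, and $\alpha/2$ the Matérn smoothness. Tildes hide powers of $\log m$.

## 1 INTRODUCTION

KERL (Anonymous, 2027) is a goal-conditioned reinforcement learning method whose critic predicts the average random Fourier features (RFF; Rahimi & Recht, 2007) of future goals. The actor uses this vector to score actions, and a quadratic program turns it into an estimated distribution over goals.

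Two results support these uses. Lemma 3.1 of that paper bounds the error of the scores uniformly by $O(m^{-1/2})$, provided the spectral measure has a finite second moment. Its Proposition 4.2 shows that the reconstruction is consistent in maximum mean discrepancy (MMD), with a proof that yields $O(m^{-1/4}+h)$ on a grid of mesh $h$. Both rest on the kernel approximation bound of Sriperumbudur & Szabó (2015), whose rate is optimal.

That optimality concerns one way of reading the embedding: taking its inner product with the features of the desired goal. We keep the frequencies and the critic's target unchanged, and ask how well the best decoder performs.

Our first contribution (Sec. 3.1) is a concentration bound for all shift-invariant kernels. Under the second-moment assumption, it provides a linear read-out with error $\tilde O(m^{-1/2-1/(d+2)})$. Errors of the critic are amplified by at most a universal constant.

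Our second contribution (Sec. 3.2) is the optimal evaluation rate for the three kernels used by KERL and for the Matérn family (Table 1). The lower bounds apply to arbitrary decoders, since we construct different distributions with exactly the same embedding.

Our third contribution (Sec. 4) is the corresponding theory of reconstruction. We improve the guarantee of the existing quadratic program to $\tilde O(m^{-1/2})+O(h)$ and determine its limiting accuracy in MMD and in Wasserstein distance. App. A discusses earlier work and the origin of the techniques.

## 2 WHAT A FINITE EMBEDDING DETERMINES

This section fixes the setting and defines the quantity that governs all decoders.

**Problem setting.** The goal space $\mathcal G$ is compact, with $[-r,r]^d\subset\mathcal G\subset\{|x|\le R\}$. The kernel is $k(x,y)=\int\cos(\omega^\top(x-y))\,d\Lambda(\omega)$ for a symmetric probability measure $\Lambda$. Let $\theta_i=(\omega_i,b_i)$, $i\ge1$, be i.i.d. with law $\Lambda\otimes\mathcal U([0,2\pi])$. All results hold for both the cosine-bias and the sine–cosine features,

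$$\mathbf z(x)=\sqrt{2/m}\,\big(\cos(\omega_i^\top x+b_i)\big)_{i\le m},\qquad \mathbf z(x)=\sqrt{1/m}\,\big(\cos\omega_i^\top x,\ \sin\omega_i^\top x\big)_{i\le m},$$

of dimensions $M=m$ and $M=2m$. A probability measure $P$ on $\mathcal G$ has embedding $\hat\mu_P=\int\mathbf z\,dP$, and we set

$$\eta(P,Q)=\|\hat\mu_P-\hat\mu_Q\|_2 .$$

In KERL, $P$ is the posterior-averaged goal occupancy $\rho^\pi(\cdot\mid s,a)$, the law of a hindsight goal sampled after $(s,a)$. Its embedding is written $\hat\mu^\pi(s,a)$.

**Kernels.** The four families of Table 1 have spectral densities proportional to

$$\underbrace{e^{-\sigma^2|\omega|^2/2}}_{\text{Gaussian}},\qquad \underbrace{e^{-\sigma\|\omega\|_1}}_{\text{Cauchy}},\qquad \underbrace{\textstyle\prod_j(1+\sigma^2\omega_j^2)^{-1}}_{\text{Laplace}},\qquad \underbrace{(1+\sigma^2|\omega|^2)^{-(d+\alpha)/2}}_{\text{Matérn},\ \alpha>0}.$$

Each family includes finite mixtures over $\sigma$, so KERL's multiscale kernels are covered. For $d=1$, the Laplace kernel is the Matérn kernel with $\alpha=1$.

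**Losses.** The two evaluation metrics are

$$\mathcal K(P,g)=\int k(x,g)\,dP(x),\qquad \mathcal K_{\rm MMD}(P,g)=-\mathrm{MMD}_k(P,\delta_g)^2,$$

where $\mathrm{MMD}_k(P,Q)^2=\iint k\,d(P-Q)\,d(P-Q)$. Let $D_{\mathcal K}(P,Q)=\sup_{g\in\mathcal G}|\mathcal K(P,g)-\mathcal K(Q,g)|$, and define $D_{\mathcal K_{\rm MMD}}$ likewise.

For $\nu=P-Q$, put $F_\nu(g)=\int k(x,g)\,d\nu(x)$. The values of $\mathcal K_{\rm MMD}$ at $P$ and $Q$ differ by $2F_\nu(g)-\int F_\nu\,d(P+Q)$, and $\mathrm{MMD}_k^2=\int F_\nu\,d\nu$. With $\operatorname{osc}F=\max_{\mathcal G}F-\min_{\mathcal G}F$, it follows that

$$\mathrm{MMD}_k(P,Q)^2\le\operatorname{osc}F_\nu\le D_{\mathcal K_{\rm MMD}}(P,Q)\le4D_{\mathcal K}(P,Q).\tag{1}$$

**The ambiguity of the embedding.** For $D$ among $D_{\mathcal K}$, $D_{\mathcal K_{\rm MMD}}$, $\mathrm{MMD}_k$ and the Wasserstein distance $W_1$, define

$$\mathcal E_m(D)=\sup\{D(P,Q):\hat\mu_P=\hat\mu_Q\}.$$

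Every decoder has worst-case error at least $\mathcal E_m(D)/2$, by the triangle inequality. Using any distribution with the observed embedding gives error at most $\mathcal E_m(D)$.

Restricting to occupancy measures changes the lower bounds below only by the discount factor $\gamma$. Indeed, if two actions at a state lead to absorbing states with laws $P$ and $Q$, their occupancies differ by $\gamma(P-Q)$.

**Conventions.** Unless called universal, constants $c,C$ and asymptotic notation may depend on $d,r,R,\Lambda$. They never depend on $m$ or on the distributions.

## 3 EVALUATION METRICS BEYOND THE MONTE CARLO RATE

### 3.1 Concentration bounds for every kernel

Fix $m\ge3$ and $\tau>0$, and let $\ell=\lceil\log_2m\rceil+1$. Choose $L_m>0$ with $\Lambda(|\omega|>L_m)\le1/m$. Partition $\mathbb R^d$ into a grid of cubes $A$ of side $1/(R\sqrt d)$, and set

$$\varepsilon_m=\sqrt{\frac{d\,\ell^2\log(2+mRL_m)+\tau}{m}},\qquad U_m=\sum_A\min\Big\{\Lambda(A),\frac{\ell^{d+1}}m\Big\},\qquad \Delta_m=\varepsilon_m\sqrt{U_m+\frac\tau m}.$$

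The quantity $U_m\le1$ measures the spectral mass that the sample leaves unresolved. It tends to zero for every $\Lambda$, by dominated convergence.

**Theorem 3.1.** *There is a universal constant $C_0$ such that, for every $\Lambda$, the following holds with probability at least $1-e^{-\tau}$. For all probability measures $P,Q$ on $\mathcal G$,*

$$\mathrm{MMD}_k(P,Q)\le C_0\big(\eta(P,Q)+\varepsilon_m\big),\qquad D_{\mathcal K}(P,Q)\le C_0\big(\eta(P,Q)+\Delta_m\big).\tag{2}$$

*Moreover, there are $w_0(g)\in\mathbb R$ and $\mathbf w(g)\in\mathbb R^M$, with $\|\mathbf w(g)\|_2\le C_0$, such that*

$$\sup_{\pi,s,a,g}\Big|w_0(g)+\langle\hat\mu^\pi(s,a),\mathbf w(g)\rangle-\mathcal K\big(\rho^\pi(\cdot\mid s,a),g\big)\Big|\le C_0\Delta_m.\tag{3}$$

*For $\tau=O(\log m)$, the error $\Delta_m$ is*

- *$\tilde O(m^{-1/2-1/(d+2)})$ whenever $\int|\omega|^2d\Lambda<\infty$;*
- *$\tilde O(m^{-3/4})$ for the Laplace kernel;*
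- *$\tilde O(m^{-1})$ for the Gaussian and Cauchy kernels.*

The proof is in App. B.1. Eq. 3 has the form of KERL's Lemma 3.1, with $\mathbf w(g)$ in place of $\mathbf z(g)$. Some such replacement is necessary: at a point-mass occupancy, the original score is an i.i.d. average and fluctuates at scale $m^{-1/2}$. The vector $\mathbf w(g)$ solves a convex problem that does not involve the policy, and $w_0(g)$ does not affect the choice of action. The metric $\mathcal K_{\rm MMD}$ is estimated at the same rate in Proposition 4.1.

### 3.2 Which rate is optimal?

**Theorem 3.2.** *Almost surely, for all sufficiently large $m$, both $\mathcal E_m(D_{\mathcal K})$ and $\mathcal E_m(D_{\mathcal K_{\rm MMD}})$ have the orders in the evaluation column of Table 1. For every $\Lambda$ with a density and a finite second moment, both are $\tilde O(m^{-1/2-1/d})$. For $\mathcal K$, a linear read-out is optimal among all decoders:*

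$$\tfrac12\mathcal E_m(D_{\mathcal K})=\sup_{g\in\mathcal G}\ \min_{w_0,\mathbf w}\ \sup_{x\in\mathcal G}\big|k(x,g)-w_0-\mathbf w^\top\mathbf z(x)\big|.\tag{4}$$

See Apps. B.2–B.4 for the proof. The sampled values of a characteristic function determine it, up to an exponentially small error, at all frequencies below $cm^{1/d}$. This includes regions where no frequency was drawn. If $T$ is the spectral mass beyond that radius, the remaining error is at most of order $\min\{T,\sqrt{T/m}\}$, up to logarithms. The two terms cross at $\alpha=d$ for Matérn kernels. The Laplace spectrum concentrates near the coordinate axes, which leads to an exponent independent of $d\ge2$.

For the Laplace kernel with $d\ge2$, the stable read-out of Theorem 3.1 is therefore optimal up to logarithms. This kernel has no second spectral moment, so it lies outside KERL's Lemma 3.1.

## 4 RECONSTRUCTION OF $\rho^\pi(\cdot\mid s,a)$

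### 4.1 How accurate is the quadratic program?

Partition $\mathcal G$ into finitely many cells of positive volume and diameter at most $h$. Given a critic output $\mu$, KERL's estimator $\hat\rho_h$ minimizes $\|\hat\mu_Q-\mu\|_2$ over probability densities $Q$ that are constant on cells. Write $\hat\sigma^2=\frac2m\sum_{i\le m}|\omega_i|^2$.

**Proposition 4.1.** *On the event of Theorem 3.1, for every $\rho$ and every $\mu$ with $\|\mu-\hat\mu_\rho\|_2\le\eta_0$,*

$$\mathrm{MMD}_k(\hat\rho_h,\rho)\le C_0(2\eta_0+\hat\sigma h+\varepsilon_m),\qquad D_{\mathcal K_{\rm MMD}}(\hat\rho_h,\rho)\le4C_0(2\eta_0+\hat\sigma h+\Delta_m).$$

*If $\eta_0=0$, then $\limsup_{h\to0}\sup_\rho D(\hat\rho_h,\rho)\le\mathcal E_m(D)$ for each of the four losses.*

The proof is in App. B.5. With an exact embedding and a finite second moment, the MMD bound is $\tilde O(m^{-1/2})+O(h)$. The last assertion shows that, as the mesh shrinks, the estimator is optimal within a factor of two.

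### 4.2 Optimal reconstruction rates

**Theorem 4.2.** *Almost surely, for all sufficiently large $m$, $\mathcal E_m(\mathrm{MMD}_k)$ is as in the reconstruction column of Table 1. For every $\Lambda$ with a density,*

$$\mathcal E_m(W_1)=\Theta(m^{-1/d}).$$

*The lower bounds for $W_1$, and for the Gaussian and Cauchy kernels, remain valid when $P\mapsto\hat\mu_P$ is replaced by any map into $\mathbb R^M$ that is continuous in total variation.*

This is proved together with Theorem 3.2. In particular, a learned embedding of the same dimension cannot improve the worst-case Wasserstein order, or the leading constant in the Gaussian exponent. The next result, proved in App. B.6, quantifies the precision needed for the Wasserstein rate.

**Proposition 4.3.** *Let $\Lambda$ have a density. For large $m$, with probability at least $1-e^{-m}$, all $P,Q$ and all integers $n\ge1$ with $\eta(P,Q)\le n^{-n}$ satisfy*

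$$W_1(P,Q)\le C(m^{-1/d}+1/n).$$

*Conversely, for the Gaussian kernel and each $n$, there is a fixed pair with $W_1(P,Q)\ge r/n$ and $\mathbb E\,\eta(P,Q)^2\le(C/n)^n$ for all $m$.*

## 5 CONCLUSION

The rate $m^{-1/2}$ in KERL's analysis comes from its choice of read-out. The same embedding supports faster evaluation for every kernel covered by that analysis, and we have determined the optimal rates of evaluation and reconstruction for four standard families.

**Limitations.** The gains are asymptotic for a fixed goal space and kernel, and we make no claim about training performance. Logarithmic gaps remain in the first two rows of Table 1. Theorems 3.2 and 4.2 concern exact embeddings, as do the results they improve, and attaining their rates can require very high precision and very fine grids. Theorem 3.1 and Proposition 4.1 are the relevant statements for an inexact critic. The distributions in the lower bounds on $\mathcal E_m$ depend on the sampled frequencies.

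## A RELATED WORK

**Uniform approximation by random features.** Rahimi & Recht (2007), Sutherland & Schneider (2015) and Sriperumbudur & Szabó (2015) bound the error of the equally weighted kernel estimate. Such bounds transfer to squared MMD uniformly over distributions, and taking the square root gives $m^{-1/4}$. Dutta & Dutta (2026) give uniform MMD guarantees for Gaussian features on manifolds. These works analyze a prescribed estimator, whereas $\mathcal E_m$ governs all decoders.

**Approximation from the span of the features.** Gains over Monte Carlo rates for ridge-function expansions go back to Makovoz (1996). Bach (2017) studies optimized coefficients for random features in $L^2$. By Eq. 4, the closest results to our upper bounds are those of Ming & Yu (2025; 2026). Their first paper proves spectral convergence in one dimension. The second obtains, in any dimension, algebraic and exponential rates in $(m/\log m)^{1/d}$, including $\exp(-c(m/\log m)^{1/d}\log m)$ for very smooth targets. It uses leverage-score sampling or frequency windows that grow with $m$, and covers general target classes and derivative norms. For the problems studied here, we use plain samples from a fixed $\Lambda$, replace $m/\log m$ by $m$ in the smooth regimes, obtain uniform-norm rates for rough kernels, and prove matching lower bounds.

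**Recovering distributions.** Gribonval et al. (2017) analyze random sketches relative to low-complexity model sets. Musco et al. (2025) and Chen et al. (2025) recover arbitrary distributions in $W_1$ from a complete set of low-degree moments or Fourier coefficients, with much better noise tolerance than Proposition 4.3. Theorem 4.2 reaches the same resolution from random frequencies with any density. Pegoraro (2026) proves sharp inverse bounds for exact kernel embeddings and excludes Hölder inverse bounds for the Gaussian kernel.

**Techniques.** The diameter of information and the optimality of linear decoders are classical (Novak & Woźniakowski, 2008). Step 1 of App. B.1 adapts Maurey's sampling argument as used by Schapire et al. (1998). Its conclusion is a variant of known restricted isometry and optimistic-rate bounds (Rudelson & Vershynin, 2008; Srebro et al., 2010). Lemma B.1 combines the small-ball method (Mendelson, 2015), sample compression (Littlestone & Warmuth, 1986) and polynomial extrapolation (Demanet & Townsend, 2019). The Borsuk–Ulam argument follows DeVore et al. (1989), and the trace argument in App. B.4 is standard in the theory of widths.

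## B PROOFS OF THE RESULTS

Write $\|\nu\|$ for the total variation norm. The differences $\nu=P-Q$ are exactly the real measures on $\mathcal G$ with zero mass and $\|\nu\|\le2$. Put

$$\hat\nu(\omega)=\int e^{\mathrm i\omega^\top x}d\nu(x),\qquad f(\omega,b)=\operatorname{Re}\big(e^{\mathrm ib}\hat\nu(\omega)\big),\qquad T(t)=\Lambda(|\omega|>t).$$

Let $\mathsf P,\mathsf E$ refer to the law of $\theta=(\omega,b)$, and $\mathsf P_m,\mathsf E_m$ to the empirical law of $\theta_1,\dots,\theta_m$. Averaging over the phase gives

$$\mathrm{MMD}_k^2=\int|\hat\nu|^2d\Lambda=2\mathsf Ef^2,\qquad D_{\mathcal K}\le\int|\hat\nu|\,d\Lambda=\tfrac\pi2\mathsf E|f|.\tag{5}$$

We have $\eta^2=2\mathsf E_mf^2$ for cosine-bias features and $\eta^2=\mathsf E_m|\hat\nu|^2$ for sine–cosine features. In both cases $\mathsf E_mf^2\le\eta^2$.

We use two published inequalities.

**Relative deviations** (Boucheron et al., 2005, Thm. 5.1, with Sauer's lemma). For a class of sets of VC dimension at most $v$, with probability at least $1-\delta$, every set $S$ in the class satisfies

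$$\mathsf P(S)\le2\mathsf P_m(S)+\frac{4\big(v\log(2m+1)+\log(4/\delta)\big)}m.\tag{6}$$

**Remez inequality** (Brudnyi & Ganzburg, 1973). If $K\subset\mathbb R^d$ is a convex body, $E\subset K$ has positive volume, and $p$ is a real polynomial of degree at most $n$, then $\sup_K|p|\le(4d|K|/|E|)^n\sup_E|p|$.

The latter extends to complex $p$ by rotating and taking real parts. Let $\|p\|$ be the largest modulus of a coefficient. A univariate polynomial of degree at most $n$ bounded by $1$ on $[-1,1]$ is bounded by $3^n$ on the unit disc, by Bernstein's inequality. Applying this in each variable, followed by Cauchy's estimate, gives $\|p\|\le3^{dn}\sup_{[-1,1]^d}|p|$. Hence, for $B\ge1$, $n\ge1$, $\deg p\le n$ and $\|p\|=1$,

$$\big|\{\xi\in[-B,B]^d:|p(\xi)|\le t^n\}\big|\le4d(6B)^d\,t.\tag{7}$$

### B.1 Proof of Theorem 3.1

Constants in Steps 1–3 are universal.

**Step 1: the MMD bound.** Let $\mathcal T$ be the set of powers of two in $[1/m,1]$, so $|\mathcal T|\le\ell$. Take a $(4mL_m)^{-1}$-net $X$ of $\mathcal G$ with $|X|\le(1+8mRL_m)^d$. For $t\in\mathcal T$, let $n_t=\lceil32t^{-2}\log m\rceil$, and let $\mathcal F_t$ consist of the functions

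$$v(\omega,b)=\frac1{n_t}\sum_{j=1}^{n_t}\big[\cos(\omega^\top x_j+b)-\cos(\omega^\top y_j+b)\big],\qquad x_j,y_j\in X.$$

Set $S_{v,t}=\{|\omega|\le L_m,\ |v|>2t\}$. For a fixed set $S$, Chernoff's bound shows that $\mathsf P(S)>2\mathsf P_m(S)+8u/m$ has probability at most $e^{-u}$. By a union bound, with probability at least $1-e^{-\tau}/2$, all $t\in\mathcal T$ and $v\in\mathcal F_t$ satisfy

$$\mathsf P(S_{v,t})\le2\mathsf P_m(S_{v,t})+\frac{8\big(2n_t\log|X|+\log(2\ell)+\tau\big)}m.\tag{8}$$

Given $P,Q$, choose $v\in\mathcal F_t$ at random by drawing $x_j\sim P$ and $y_j\sim Q$ independently and rounding them to $X$. At a fixed $\theta$ with $|\omega|\le L_m$, the mean of $v$ is within $1/(2m)\le t/2$ of $f$. By Hoeffding's inequality, $|v-f|>t$ has probability at most $2e^{-n_tt^2/32}\le2/m$. Therefore

$$\mathsf P(|f|>3t)\le\mathbb E_v\mathsf P(S_{v,t})+\frac3m,\qquad \mathbb E_v\mathsf P_m(S_{v,t})\le\mathsf P_m(|f|>t)+\frac2m.$$

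Averaging Eq. 8 over $v$ yields

$$\mathsf P(|f|>3t)\le2\mathsf P_m(|f|>t)+C\,\frac{t^{-2}d\,\ell\log(2+mRL_m)+\tau}m.$$

Since $|f|\le2$, we have pointwise

$$f^2\le\frac{36}{m^2}+36\sum_{t\in\mathcal T}t^2\mathbf 1_{|f|>3t},\qquad\sum_{t\in\mathcal T}t^2\mathbf 1_{|f|>t}\le\tfrac43f^2.$$

Summing over $t$ gives

$$\mathsf Ef^2\le C(\eta^2+\varepsilon_m^2),\tag{9}$$

which is the first bound in Eq. 2.

**Step 2: the evaluation bound.** Call a cube $A$ heavy if $\Lambda(A)>\ell^{d+1}/m$. There are at most $mU_m/\ell^{d+1}$ heavy cubes, and the other cubes have total mass at most $U_m$. Also $U_m\ge\ell/m$.

Let $V$ be the real vector space of functions that vanish when $\omega$ is outside the heavy cubes, and equal $\operatorname{Re}(e^{\mathrm ib}p_A(\omega))$ on each heavy cube $A$, where $p_A$ is a complex polynomial of degree less than $\ell$. Each heavy cube contributes at most $2\ell^d$ dimensions, so $\dim V\le2mU_m/\ell$.

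The sets $\{v>t\}$, with $v\in V$ and $t\in\mathbb R$, have VC dimension at most $\dim V+1$. By Eq. 6, with probability at least $1-e^{-\tau}/2$, all $v\in V$ and $t>0$ satisfy

$$\mathsf P(|v|>t)\le2\mathsf P_m(|v|>t)+C(U_m+\tau/m).$$

Every point of a cube is within $1/(2R)$ of its center. Taylor expansion of $\hat\nu$ at the centers therefore gives $v\in V$ with $|v-f|\le2\cdot2^{-\ell}\le1/m$ on the heavy cubes. Apply the last display at level $t+1/m$ and add the mass of the other cubes. With $u=\min\{1,C(U_m+\tau/m)\}$, we obtain

$$\mathsf P(|f|>t+2/m)\le2\mathsf P_m(|f|>t)+u.$$

The left side is also at most $\mathsf Ef^2/t^2$, so $u$ can be replaced by $\min\{u,\mathsf Ef^2/t^2\}$. Integration over $t>0$ gives

$$\mathsf E|f|\le2/m+2\eta+2\sqrt{u\,\mathsf Ef^2}\le C(\eta+\Delta_m),$$

where we used Eq. 9 and $\Delta_m\ge1/m$. By Eq. 5, this completes the proof of Eq. 2.

**Step 3: the read-out.** Fix $g$. The differences $\nu$ form a convex, weak-* compact set. The minimax theorem and Eq. 2 give

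$$\min_{\|\mathbf w\|_2\le C_0}\max_\nu\int\big(k(\cdot,g)-\mathbf w^\top\mathbf z\big)d\nu=\max_\nu\big(F_\nu(g)-C_0\eta\big)\le C_0\Delta_m.$$

The inner maximum on the left is the oscillation of $k(\cdot,g)-\mathbf w^\top\mathbf z$. Take a minimizer $\mathbf w(g)$, and let $w_0(g)$ be the midpoint of the range of this function. Integrating against $\rho^\pi(\cdot\mid s,a)$ proves Eq. 3.

**Step 4: the rates.** In all the listed cases $L_m$ can be taken polynomial in $m$, so $\varepsilon_m=\tilde O(m^{-1/2})$. For $L\ge1$,

$$U_m\le CL^d\ell^{d+1}/m+T(L).$$

With a finite second moment, $L=m^{1/(d+2)}$ gives $U_m=\tilde O(m^{-2/(d+2)})$. For the Gaussian and Cauchy kernels, $L=C\log m$ gives $U_m=\tilde O(1/m)$.

For the Laplace kernel, the cube indexed by $j\in\mathbb Z^d$ has mass at most $C\prod_l(1+|j_l|)^{-2}$. Use $\min(x,y)\le x^qy^{1-q}$ with $q=\frac12+\frac1{\log m}$, for large $m$. Since $\sum_{j\in\mathbb Z}(1+|j|)^{-2q}=O(\log m)$, we get $U_m=\tilde O(m^{-1/2})$. ■

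### B.2 Extrapolation and interpolation at random frequencies

**Lemma B.1.** *Let $\Lambda$ have a density and let $\epsilon\in(0,1)$. There is $C_\epsilon$ such that, for large $m$, with probability at least $1-e^{-m}$,*

$$|\hat\nu(\xi)|\le\big(C_\epsilon(1+|\xi|)\big)^n\big(\eta(P,Q)+n^{-n}\big)$$

*for all $P,Q$, all $\xi\in\mathbb R^d$, and all integers $1\le n\le(1-\epsilon)(d!M)^{1/d}$.*

*Proof.* Let $\mathcal P_n$ be the real vector space of polynomials $\sum_{|\beta|<n}c_\beta\mathrm i^{|\beta|}\xi^\beta$ with $c_\beta\in\mathbb R$. Its dimension is $n^d/d!+O(n^{d-1})$. Its even and odd subspaces each have dimension $n^d/(2d!)+O(n^{d-1})$.

Let $V=\mathcal P_n$ for cosine-bias features. For sine–cosine features, let $V$ be either parity subspace. In all cases $\dim V\le(1-\epsilon/2)m$ for large $m$.

*Small-ball estimate.* Define the linear functionals

$$Y_i(p)=\operatorname{Re}\big(e^{\mathrm ib_i}p(\omega_i)\big)\mathbf 1\{\omega_i\in[-B,B]^d\}.$$

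If $\|p\|=1$ and $|Y_i(p)|\le t^{2n}$, then $\omega_i$ is outside the cube, or $|p(\omega_i)|\le t^n$, or $|\cos(b_i+\arg p(\omega_i))|\le t^n$. Fix $q\in(0,1)$. By Eq. 7 and absolute continuity of $\Lambda$, we can choose $B\ge1$ and then $t\in(0,1)$ so that

$$\Pr\big(|Y_i(p)|\le t^{2n}\big)\le q\qquad\text{for all }n\ge1\text{ and all }p\in\mathcal P_n\text{ with }\|p\|=1.$$

*Uniformity in $p$.* Fix $I\subset\{1,\dots,m\}$ with $|I|\ge(1-\epsilon/4)m$, and consider the polytope

$$\{p\in V:\ \|p\|\le1,\ \ |Y_i(p)|\le t^{2n}\text{ for }i\in I\}.$$

It is defined by at most $4m$ linear inequalities. If it contains a point of norm one, then by convexity it has a vertex of norm one. That vertex is the unique solution of $\dim V$ of the inequalities taken as equalities.

There are at most $2^{4m}$ choices of these equalities. For a fixed choice, the solution depends on a fixed set of at most $\dim V$ samples. Condition on those samples. If the solution is unique and has norm one, it satisfies the constraints of the remaining indices in $I$, which number at least $\epsilon m/4$, with probability at most $q^{\epsilon m/4}$.

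A union bound over these choices and over $I$, $n$ and the parity gives probability at most $4m\,2^{5m}q^{\epsilon m/4}$. This is at most $e^{-m}$ for $q$ small enough. Outside this event, by homogeneity,

$$\|p\|\le t^{-2n}\max_{i\in I}|Y_i(p)|\qquad\text{for all admissible }n,V,I\text{ and all }p\in V.\tag{10}$$

*Extrapolation.* The Taylor polynomial $p$ of $\hat\nu$ at zero, of degree less than $n$, belongs to $\mathcal P_n$ and satisfies

$$|\hat\nu(\xi)-p(\xi)|\le2(R|\xi|)^n/n!\le2(eR|\xi|/n)^n.\tag{11}$$

For cosine-bias features, Markov's inequality gives an admissible $I$ on which $|f(\theta_i)|\le2\eta/\sqrt\epsilon$, and we apply Eq. 10 to $p$. For sine–cosine features, it gives an admissible $I$ on which $|\hat\nu(\omega_i)|\le2\eta/\sqrt\epsilon$. We then apply Eq. 10 to the even and odd parts of $p$, which equal $\operatorname{Re}p$ and $\mathrm i\operatorname{Im}p$ on $\mathbb R^d$.

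In both cases Eq. 11 on $[-B,B]^d$ yields $\|p\|\le C_\epsilon^n(\eta+n^{-n})$. Finally, $|p(\xi)|\le\|p\|(1+\|\xi\|_1)^n$, and a second use of Eq. 11 proves the lemma. ■

Take $\epsilon=1/2$. On the event of the lemma, there are constants $c_1,n_0$ such that, if $n_0\le n\le\frac12(d!M)^{1/d}$ and $\eta\le n^{-n}$, then

$$|\hat\nu(\xi)|\le2e^{-n}\qquad\text{for }|\xi|\le c_1n.\tag{12}$$

The second lemma will turn nearly equal embeddings into exactly equal ones.

**Lemma B.2.** *Let $\Lambda$ have a bounded density, with $T(t)\le Ct^{-\alpha}$ for some $\alpha>0$. There is $C_1$ such that the following holds with probability $1-O(m^{-2})$. For every $v\in\mathbb C^m$, there is a real measure $\nu_1$ on $\mathcal G$ of zero mass with*

$$\hat\nu_1(\omega_i)=v_i\quad(i\le m),\qquad\|\nu_1\|\le\exp(C_1m^{1/d}\log m)\,\|v\|_\infty.$$

*Proof.* Let $B=m^{2+3/\alpha}$. With probability $1-O(m^{-2})$, all $|\omega_i|\le B$. Put $y_i=\sin(\omega_i/B)$, coordinatewise. Restricted to the event $|\omega_i|\le B$, the law of $y_i$ has density at most $CB^d$ on $[-1,1]^d$.

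Choose $n=O(m^{1/d})$ so that the polynomials of degree less than $n$ have dimension at least $2m$. For each $i$, choose such a real polynomial $p_i$, with $\|p_i\|=1$, that vanishes at $0$ and at $\pm y_j$ for all $j\ne i$. Make this choice measurably as a function of $(y_j)_{j\neq i}$, so that it is independent of $y_i$.

Apply Eq. 7 to $x\mapsto x_1p_i(x)$ on $[-1,1]^d$, with $t=B^{-d}m^{-3}$. With probability $1-O(m^{-2})$, we have $|y_{i,1}p_i(y_i)|>t^n$ for all $i$. The polynomial

$$q_i(x)=\frac{(x_1+y_{i,1})\,p_i(x)}{2y_{i,1}\,p_i(y_i)}$$

equals $1$ at $y_i$, and vanishes at $0$, at $-y_i$ and at $\pm y_j$ for $j\ne i$. The moduli of its coefficients sum to at most $n^dt^{-n}$.

The function $\sin(\xi_l/B)$ is the Fourier transform of a complex measure of norm one on the two points $\pm\mathbf e_l/B$. Hence $q_i(\sin(\xi/B))=\hat\zeta_i(\xi)$ for a complex measure $\zeta_i$ with $\|\zeta_i\|\le n^dt^{-n}$. Its support lies in $[-n/B,n/B]^d$, which is contained in $\mathcal G$ for large $m$.

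Set $\nu_1=2\operatorname{Re}\sum_iv_i\zeta_i$. Its transform is $\sum_i\big(v_i\hat\zeta_i(\xi)+\overline{v_i\hat\zeta_i(-\xi)}\big)$, which equals $v_i$ at $\omega_i$ and zero at the origin. Its norm is at most $2mn^dt^{-n}\|v\|_\infty$. ■

### B.3 Proof of Theorems 3.2 and 4.2: upper bounds

Take $\tau=2\log m$ in Theorem 3.1. By the Borel–Cantelli lemma, its event and those of App. B.2 hold almost surely for all large $m$. Let $\hat\mu_P=\hat\mu_Q$ and $n=\lfloor\frac12(d!M)^{1/d}\rfloor$.

**Evaluation and MMD.** Split the integrals in Eq. 5 at $|\omega|=c_1n$. By Eq. 12 and the Cauchy–Schwarz inequality,

$$\mathrm{MMD}_k\le2e^{-n}+2\sqrt{T(c_1n)},\qquad D_{\mathcal K}\le2e^{-n}+\sqrt{T(c_1n)}\ \mathrm{MMD}_k.$$

Theorem 3.1 also gives $\mathrm{MMD}_k=\tilde O(m^{-1/2})$ for all kernels under consideration. The tail $T(t)$ is $O(t^{-\alpha})$ for Matérn kernels, $O(e^{-ct})$ for the Cauchy kernel, and $O(t^{-2})$ under a second-moment assumption. Substitution proves the upper bounds in these three cases. Both Laplace bounds are contained in Theorem 3.1.

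For the Gaussian kernel, $\int(1+|\omega|)^{2n}d\Lambda\le(Cn)^n$. Use Lemma B.1 with $n=\lfloor(1-\epsilon)(d!M)^{1/d}\rfloor$ to obtain

$$D_{\mathcal K}\le\mathrm{MMD}_k\le C_\epsilon^n\,n^{-n/2}.$$

Since $\log n=\frac1d\log M+O(1)$, letting $\epsilon\to0$ along a sequence gives the stated exponent. Eq. 1 transfers all bounds on $D_{\mathcal K}$ to $D_{\mathcal K_{\rm MMD}}$.

**Wasserstein distance.** Let $u$ be 1-Lipschitz on $\mathcal G$ with $u(0)=0$. Setting $u=0$ on $\{|x|\ge2R\}$ preserves the Lipschitz constant, and we then extend $u$ to a 1-Lipschitz function on $\mathbb R^d$. In particular $\|u\|_{L^1}\le C$.

Fix a real Schwartz function $\chi$ with integral one and Fourier transform supported in the unit ball. Put $u_L=u*(L^d\chi(L\,\cdot))$. Then $\|u-u_L\|_\infty\le C/L$, and Fourier inversion gives $|\int u_L\,d\nu|\le CL^d\sup_{|\xi|\le L}|\hat\nu(\xi)|$. Taking $L=c_1n$ and using Kantorovich duality, we find that Eq. 12 implies

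$$W_1(P,Q)\le C/n+Cn^de^{-n}\le C'/n.\tag{13}$$

**Linear read-out.** By the Hahn–Banach theorem, the uniform distance from $k(\cdot,g)$ to the span of $1$ and the coordinates of $\mathbf z$ is the supremum of $F_\nu(g)$ over measures with $\|\nu\|\le1$ that annihilate this span. These measures are exactly the $(P-Q)/2$ with $\hat\mu_P=\hat\mu_Q$. This proves Eq. 4. ■

### B.4 Proof of Theorems 3.2 and 4.2: lower bounds

**Arbitrary embeddings.** Let $\Phi$ map probability measures into $\mathbb R^M$, continuously in total variation. Put

$$n=\big\lceil(d!(M+2))^{1/d}\big\rceil,\qquad X=\{r\beta/n:\beta\in\mathbb N_0^d,\ |\beta|\le n\}\subset\mathcal G.$$

Then $|X|\ge M+2$, so the zero-mass measures on $X$ with $\|\nu\|=2$ form a sphere of dimension at least $M$. The Borsuk–Ulam theorem, applied to $\nu\mapsto\Phi(\nu^+)$, gives such a $\nu$ with $\Phi(\nu^+)=\Phi(\nu^-)$. Take $P=\nu^+$ and $Q=\nu^-$. Their supports are disjoint subsets of $X$, so $W_1(P,Q)\ge r/n$.

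For the Cauchy kernel, the spectral density is at least $e^{-Cn}$ on $[-\pi n/r,\pi n/r]^d$, which is a period cube of $\hat\nu$. Parseval's identity and $\sum_x\nu(\{x\})^2\ge4/|X|$ give $\mathrm{MMD}_k^2\ge e^{-C'n}$.

For the Gaussian kernel, it suffices to treat one bandwidth $\sigma$ of the mixture. With $G(x)=e^{-|x|^2/(2\sigma^2)}$, expanding $e^{x^\top y/\sigma^2}$ gives

$$\mathrm{MMD}_k^2=\sum_\beta\frac{\big(\int x^\beta G\,d\nu\big)^2}{\sigma^{2|\beta|}\beta!}\ge\frac{C^{-n}}{n!}\max_{|\beta|\le n}\Big(\int x^\beta G\,d\nu\Big)^2.$$

Pick $r\beta/n\in X$ at which $|\nu|$ has mass at least $2/|X|$. Put $y_j=nx_j/r$, $y_0=n-\sum_{j\ge1}y_j$ and $\beta_0=n-|\beta|$. The polynomial $\prod_{j=0}^d\binom{y_j}{\beta_j}$ has degree $n$ in $x$, equals one at this point, and vanishes on the rest of $X$. The moduli of its coefficients sum to at most

$$\frac{(Cn)^n}{\prod_{j=0}^d\beta_j!}\le\frac{(Cn)^n(d+1)^n}{n!}\le C'^{\,n}.$$

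Integrating it against $G\,d\nu$ shows that the maximum above is at least $C^{-n}$. Hence $\mathrm{MMD}_k\ge C^{-n}n^{-n/2}$, which matches the upper exponent. For both kernels, Eq. 1 gives the lower bounds for the evaluation metrics.

**Matérn and Laplace kernels.** Set $\alpha=1$ for the Laplace kernel, so that $T(t)\le Ct^{-\alpha}$ in both families. We build a measure that is almost invisible at low frequencies, combine its translates to cancel the high sampled frequencies, and remove the remainder with Lemma B.2.

*Step 1: a high-pass measure.* Let $N$ be a large integer and $L=2N/r$. Consider the Bernstein polynomial

$$H(y)=\mathbb E\,(2Z/N-1)_+,\qquad Z\sim\mathrm{Bin}(N,y).$$

On $[0,1]$ it satisfies $0\le H\le1$ and $|H'|\le2$. Jensen's inequality gives $H(y)\ge2y-1$, and $H(y)\le\Pr(Z\ge N/2)\le(4y)^{N/2}$.

The function $t\mapsto H(\sin^2(t/2))$ is an even trigonometric polynomial $\sum_{|j|\le N}c_je^{\mathrm ijt}$ with real coefficients. It and its derivative are bounded by one. Parseval's identity and Cauchy–Schwarz give $\sum|c_j|\le1+\pi/\sqrt3<3$.

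Define $\phi=\sum_jc_j\delta_{j\mathbf e_1/L}$. It has zero mass, is supported in $[-r/2,r/2]^d$, and satisfies

$$\|\phi\|\le3,\qquad0\le\hat\phi(\xi)\le\min\{1,|\xi_1/L|^N\},\qquad\hat\phi(\xi)\ge\tfrac12\ \text{ if }\ \xi_1\in\big[\tfrac{2\pi L}3,\tfrac{4\pi L}3\big].\tag{14}$$

*Step 2: its translates.* Take distinct points $x_1,\dots,x_J$ of $(3/L)\mathbb Z^d\cap[-r/2,r/2]^d$. For the Laplace kernel, take them on the first coordinate axis. This is possible when

$$J\le(N/2)^d\quad\text{(Matérn)},\qquad J\le N/2\quad\text{(Laplace)}.\tag{15}$$

Let $\phi_j$ be the translate of $\phi$ by $x_j$, and let $\Gamma_{jl}=\iint k\,d\phi_j\,d\phi_l$. For $\mathbf a\in\mathbb R^J$,

$$\mathbf a^\top\Gamma\mathbf a=\int\hat\phi(\xi)^2\,\Big|\sum_ja_je^{\mathrm i\xi^\top x_j}\Big|^2d\Lambda(\xi).$$

For Matérn kernels, restrict the integral to $[2\pi L/3,4\pi L/3]^d$. This is a period cube of the sum, and the density there is at least $cL^{-d-\alpha}$. For the Laplace kernel, the integrand depends only on $\xi_1$, whose density on $[2\pi L/3,4\pi L/3]$ is at least $cL^{-2}$. In both cases Parseval's identity and Eq. 14 give, with $\lambda=cN^{-\alpha}\le1$,

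$$\Gamma\succeq\lambda I,\qquad\Gamma_{jj}\le e^{-2N}+T(L/e)\le C\lambda.\tag{16}$$

*Step 3: cancelling the sampled frequencies.* Fix $\kappa\in(0,1)$. Let $S$ be the number of $i\le m$ with $|\omega_{i,1}|>\kappa L$, and take $J=4S+1$. Let $\Pi$ be the orthogonal projection onto the space of $\mathbf a\in\mathbb R^J$ such that $\sum_ja_je^{\mathrm i\omega_i^\top x_j}=0$ for these $S$ indices. Its rank is at least $J-2S\ge J/2$.

By Eq. 16, $\operatorname{tr}(\Gamma\Pi)\ge\lambda J/2$, so some $j$ has $(\Gamma\Pi)_{jj}\ge\lambda/2$. Put $\mathbf a=\Pi\mathbf e_j$ and $\nu_0=\sum_la_l\phi_l$. Since $\|\mathbf a\|_1\le\sqrt J$,

$$\|\nu_0\|\le3\sqrt J,\qquad\int F_{\nu_0}\,d\phi_j\ge\lambda/2,\qquad\max_{i\le m}|\hat\nu_0(\omega_i)|\le\sqrt J\,\kappa^N.$$

Suppose that

$$\exp(C_1m^{1/d}\log m)\,\sqrt J\,\kappa^N\le\lambda/12.\tag{17}$$

Lemma B.2 then gives a zero-mass $\nu_1$ with $\|\nu_1\|\le\lambda/12$ and $\hat\nu_1(\omega_i)=\hat\nu_0(\omega_i)$ for all $i\le m$. The measure $\nu=(\nu_0-\nu_1)/(2\sqrt J)$ has zero mass and norm at most two, and its transform vanishes at every $\omega_i$. Thus $\nu=P-Q$ with $\hat\mu_P=\hat\mu_Q$, for either feature map.

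Since $|k|\le1$, we have $|\int F_{\nu_1}d\phi_j|\le\lambda/4$, and so $\int F_\nu\,d\phi_j\ge\lambda/(8\sqrt J)$. This integral is at most $\frac32\operatorname{osc}F_\nu$, because $\phi_j$ has zero mass and norm at most three. By Cauchy–Schwarz, it is also at most $\sqrt{\Gamma_{jj}}\,\mathrm{MMD}_k(P,Q)$. Therefore

$$\operatorname{osc}F_\nu\ge cN^{-\alpha}J^{-1/2},\qquad\mathrm{MMD}_k(P,Q)\ge cN^{-\alpha/2}J^{-1/2}.\tag{18}$$

*Step 4: choice of parameters.* Let $C_2\ge1$ be a large constant. For $\kappa=1/e$ and deterministic $N$, Chernoff's bound gives $J\le C(mN^{-\alpha}+\log m)$ with probability at least $1-m^{-2}$. This bound therefore holds almost surely for all large $m$.

- **Matérn, $\alpha\le d$.** Take $N=\lceil C_2m^{1/d}\log m\rceil$ and $\kappa=1/e$. Since $J\le4m+1$, Eqs. 15 and 17 hold. As $J=\tilde O(m^{1-\alpha/d})$, the bounds in Eq. 18 are $\tilde\Omega(m^{-1/2-\alpha/(2d)})$ and $\tilde\Omega(m^{-1/2})$.

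- **Laplace, $d\ge2$.** Take $N=\lceil C_2\sqrt m\log m\rceil$ and $\kappa=1/e$. Then $J=O(\sqrt m/\log m)$, so Eq. 15 holds. Eq. 17 holds because $\sqrt m\ge m^{1/d}$. The bounds are $\tilde\Omega(m^{-3/4})$ and $\tilde\Omega(m^{-1/2})$.

- **Matérn, $\alpha>d$.** Fix $\vartheta\in(1/\alpha,1/d)$. Since $\sum_iT(i^\vartheta)<\infty$, almost surely $\max_{i\le m}|\omega_i|\le m^\vartheta$ for large $m$. Take $N=\lceil C_2m^{1/d}\rceil$ and $\kappa=m^\vartheta/L$. Then $J=1$ and $\kappa\le m^{-(1/d-\vartheta)/2}$ for large $m$, so Eq. 17 holds once $C_2$ is large enough. The bounds are $\Omega(m^{-\alpha/d})$ and $\Omega(m^{-\alpha/(2d)})$.

By Eq. 1, the bounds on $\operatorname{osc}F_\nu$ apply to both evaluation metrics. ■

### B.5 Proof of Proposition 4.1

Both feature maps are $\hat\sigma$-Lipschitz. Spreading the mass of $\rho$ uniformly within each cell gives a feasible $Q$ with $\eta(Q,\rho)\le\hat\sigma h$. By optimality, $\|\hat\mu_{\hat\rho_h}-\mu\|_2\le\eta_0+\hat\sigma h$, and hence $\eta(\hat\rho_h,\rho)\le2\eta_0+\hat\sigma h$. Eqs. 1 and 2 give the two bounds.

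For the last assertion, take any sequence of pairs $(\hat\rho_h,\rho)$ with $h\to0$ and $\eta_0=0$, allowing $\rho$ to vary. By compactness of $\mathcal G$, every subsequence has a further subsequence converging weakly to a pair with equal embeddings. All four losses are weakly continuous, so their upper limits are at most $\mathcal E_m(D)$. ■

### B.6 Proof of Proposition 4.3

Let $n'=\min\{n,\lfloor\frac12(d!M)^{1/d}\rfloor\}$, so that $\eta\le n'^{-n'}$. If $n'\ge n_0$, Eqs. 12 and 13 give $W_1\le C/n'$. If $n'<n_0$, the same bound follows from $W_1\le2R$.

For the converse, let

$$\nu=2^{1-n}\sum_{j=0}^n(-1)^j\binom nj\delta_{jr\mathbf e_1/n}.$$

Its positive and negative parts are probability measures with supports at distance $r/n$, so $W_1\ge r/n$. Moreover $|\hat\nu(\xi)|=2|\sin(r\xi_1/(2n))|^n$. For the Gaussian kernel,

$$\mathbb E\,\eta^2=\int|\hat\nu|^2d\Lambda\le4\Big(\frac r{2n}\Big)^{2n}\int\xi_1^{2n}\,d\Lambda(\xi)\le(C/n)^n.\qquad■$$
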